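# The Exact Gain from Relaxations of Degree d for Linear Programs with a Multiplicative Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamamoto's method for the constraint $f_1(x)f_2(x)\le1$ divides the range $[\xi_{min},\xi_{max}]$ of $f_1$ into intervals and relaxes the constraint linearly on each. For tolerance $\epsilon$ it is enough to take $\lceil N\rceil$ intervals, where $N=\ln(\xi_{max}/\xi_{min})/(2\,\mathrm{arsinh}\sqrt\epsilon)$. We determine exactly how many are needed when the linear relaxations are replaced by polynomial certificates of degree $d$, for affine factors on a polytope. The task is to certify infeasibility when no $\epsilon$-feasible point exists, an objective cutoff being counted as a constraint.

The worst-case number is $\lceil N/(2d-1)\rceil$ for RLT certificates, and the same when sums of squares are added to them. For Lasserre certificates it is $\lceil N/\kappa\rceil$, where $\kappa$ is the largest odd integer not exceeding $d$. The upper bounds hold in every dimension, and the lower bounds are attained by a polygon. Any fixed fraction below one of these numbers is already needed for a polytope with $O(d+\log N)$ inequalities. For fixed $d$ and $\delta>0$, branching on arbitrary hyperplanes still needs $N^{1-\delta}$ leaves on polytopes with polylogarithmically many inequalities.

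## 1 Introduction

We consider the problem

$$(P)\qquad \begin{array}{ll}\text{minimize}& f_0(x)\\ \text{subject to}& x\in X,\quad f_1(x)\cdot f_2(x)\le 1,\end{array}$$

where $X\subseteq R^n$ is a polytope, $f_0,f_1,f_2$ are affine, and $f_1\ge\xi_{min}$, $f_2\ge 1/\xi_{max}$ on $X$ for given numbers $0<\xi_{min}<\xi_{max}$. A point of $X$ is *$\epsilon$-feasible* if it lies in $Y(\epsilon)=\{\,x\mid f_1(x)f_2(x)\le1+\epsilon\,\}$.

Problems of this kind were studied by Kuno and Konno [11] and by Thach and Burkard [17]. Yamamoto [18], who also allows convex data, branches on an interval $[\xi_1,\xi_2]$ for $f_1$ and offers four relaxations of the corresponding arc of the hyperbola. By his Lemma 3.1, the box has error $(\xi_2-\xi_1)/\xi_1$ and the chord has error $(\xi_2-\xi_1)^2/(4\xi_1\xi_2)$. The chord therefore suffices when $\xi_2/\xi_1\le\mu$, where we put

$$\mu=(\sqrt{1+\epsilon}+\sqrt\epsilon)^2,\qquad N=\frac{\ln(\xi_{max}/\xi_{min})}{\ln\mu}. \tag{1.1}$$

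For small $\epsilon$, $N$ is about $\ln(\xi_{max}/\xi_{min})/(2\sqrt\epsilon)$.

The step from box to chord raises the order of the error from one to two. This order is known to govern the work of branch-and-bound [7], so one would like to continue the list. The natural candidates are the reformulation-linearization technique (RLT) [15], Lasserre's hierarchy [12], and the hierarchy based on Schmüdgen's theorem [14], which contains both.

We show that none of them raises the order in the worst case, and we find precisely what each does achieve. *A certificate of degree $d$ does the work of exactly $\kappa$ chords*, where

$$\kappa=\begin{cases}2d-1&\text{for the RLT and Schmüdgen types,}\\ \text{the largest odd integer}\le d&\text{for the Lasserre type.}\end{cases}\tag{1.2}$$

The worst-case number of intervals is $\lceil N/\kappa\rceil$ for all $\epsilon$, all ranges and all $d$ (Theorem 5.1). The certificates may use the objective cutoff and every linear inequality valid for the current arc.

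Thus Yamamoto's chord is exactly optimal in degree one. Products of pairs of constraints triple the admissible logarithmic length of an interval, and adding sums of squares to RLT gains nothing in the worst case. For example, if $\epsilon=10^{-4}$ and $\xi_{max}/\xi_{min}=100$, one needs 231 chords, or 77 RLT certificates of degree 2, or one of degree 116.

Earlier degree bounds mostly concern a fixed set and no branching. Stengle [16] proved a lower bound of order $\epsilon^{-1/2}$ for a degenerate description of an interval. For the cube, Laurent and Slot [13] gave an upper bound of that order for the Schmüdgen type, and Baldi and Slot [2] a lower bound of order $\epsilon^{-1/8}$ for the Lasserre type. Recent work is in [4, 9]. An exact result close in spirit to ours is that of Fawzi, Saunderson and Parrilo [8], who found the level at which sums of squares on the vertices of a regular polygon yield its facets. Lower bounds for general branching trees are known for integer programs with linear relaxations [5, 6].

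Our question is different. It asks for the joint dependence on branching and degree, uniformly over all polytopes, and we know of no earlier answer. The worst instances depend on $\epsilon$ and $d$, and we make no claim about one fixed instance as $\epsilon\to0$.

Section 2 defines the certificates. Section 3 constructs them, and Section 4 shows when they cannot exist. Section 5 draws the consequences for branch-and-bound. Section 6 gives hard instances with few constraints.

## 2 Relaxations of Degree d

Write $f=(f_1,f_2)$, and let $X=\{\,x\mid g(x)\ge0\text{ for }g\in G\,\}$ for a finite set $G$ of affine functions. For $0<\xi_1<\xi_2$ let

$$U_0(\xi_1,\xi_2)=\{\,(t,1/t)\mid \xi_1\le t\le\xi_2\,\}.$$

A *node* is a pair $(G',[\xi_1,\xi_2])$, where $G'$ consists of $G$ and possibly some further affine functions added by branching. Its *generators* are the members of $G'$ and all functions $h(f(x))$ with $h$ affine and nonnegative on $U_0(\xi_1,\xi_2)$.

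A *certificate of degree $d$* for the node is a polynomial identity

$$-1=\sum_j p_j^2\prod_{g\in I_j}g\;+\;q\cdot(f_1f_2-1), \tag{2.1}$$

where each $I_j$ is a list of generators, $2\deg p_j+|I_j|\le d$, and $\deg q\le d-2$. It shows that no $x$ satisfying the inequalities of $G'$ has $f(x)\in U_0(\xi_1,\xi_2)$. We distinguish three types:

- *Schmüdgen type:* there is no further restriction.
- *RLT type:* all $p_j$ are constants.
- *Lasserre type:* $|I_j|\le1$ for all $j$.

The inequalities in all four relaxations of [18] are generators. By Farkas' lemma, the infeasibility of any of them gives a certificate of degree one.

By an *instance* we shall mean data $(G,f_1,f_2)$ as in Section 1 with

$$X\cap Y(\epsilon)=\emptyset. \tag{2.2}$$

This is the situation in which bounding has to do all the work, and it covers optimization as follows. If a minimizer of $f_0$ over $X$ is infeasible for $(P)$, then $(P)$, if feasible, has an optimum solution with $f_1f_2=1$. For any $\omega$ below the least value of $f_0$ on $X\cap Y(\epsilon)$, adding the cutoff $\omega-f_0$ to $G$ produces an instance. Certificates for intervals covering $[\xi_{min},\xi_{max}]$ then prove that the optimum value of $(P)$ exceeds $\omega$.

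For $a,b,\lambda>0$ define

$$h_{a,b}(u)=u_1+ab\,u_2-(a+b),\qquad \phi(\lambda)=\frac{(1+\lambda)^2}{4\lambda}.$$

Then $h_{a,b}(t,1/t)=(t-a)(t-b)/t$ and $\phi(\mu)=1+\epsilon$. The chord relaxation of [18] is $h_{\xi_1,\xi_2}\le0$.

We use the word *quadratic* for a polynomial in $t$ of degree at most two. The map $h\mapsto t\,h(t,1/t)$ is a bijection from the affine functions on $R^2$ to the quadratics. A *Laurent polynomial of degree $k$* is a linear combination of $t^{-k},\dots,t^k$.

**Lemma 2.1** *The following statements hold.*

*(a) A point $u>0$ satisfies $u_1u_2\ge\phi(\lambda)$ if and only if $h_{a,\lambda a}(u)\ge0$ for all $a>0$.*

*(b) A polynomial of degree at most $2k$, $k\ge1$, that is nonnegative on an interval of positive length is a product of $k$ quadratics that are nonnegative on that interval.*

*(c) Suppose that $-1=\sum_j p_j(t)^2\prod_{h\in I_j}h(t,1/t)$ for all $t>0$. Here $p_j$ is a Laurent polynomial of degree $k_j$, $2k_j+|I_j|\le d$, and each $h$ is affine and nonnegative on $f(X)$ or on $U_0(\xi_1,\xi_2)$. Then $(G,[\xi_1,\xi_2])$ has a certificate of degree $d$. It is of RLT type if all $p_j$ are constant, and of Lasserre type if all $|I_j|\le1$.*

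Proof: (a) The minimum of $h_{a,\lambda a}(u)/a$ over $a>0$ is $2\sqrt{\lambda u_1u_2}-(1+\lambda)$.

(b) Factor the polynomial over the reals. Roots in the interior of the interval have even multiplicity and give squares. Complex roots give positive quadratics. The remaining linear factors can be signed so as to be nonnegative on the interval. Group them in pairs and pad with factors 1.

(c) In each $p_j$ replace $t^i$ by $u_1^i$ and $t^{-i}$ by $u_2^i$, for $i>0$. The difference of the two sides is then a polynomial in $u$ of degree at most $d$ that vanishes on the curve $(t,1/t)$. Hence it is a multiple of $u_1u_2-1$. Substitute $u=f(x)$.

If $X\neq\emptyset$, Farkas' lemma writes each $h(f(x))$ that is nonnegative on $X$ as a nonnegative combination of 1 and members of $G$. Expanding the products gives (2.1). If $X=\emptyset$, Farkas' lemma gives a certificate directly. □

## 3 Certificates for Long Intervals

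In this section we fix an instance, and may suppose $X\ne\emptyset$. By (2.2) and compactness, $\min_X f_1f_2>\phi(\mu)$. A certificate for an interval is also one for its subintervals, so it is enough to treat the case $\xi_2=\mu^\kappa\xi_1$.

The idea of the first construction is to cover the interval by $2d-1$ slightly overlapping chords, and to multiply the even-numbered and the odd-numbered ones separately. The two products nearly cancel. What remains is the classical Bezoutian of two interlacing polynomials, which has constant sign.

**Lemma 3.1** *If $\xi_2/\xi_1\le\mu^{2d-1}$, then $(G,[\xi_1,\xi_2])$ has a certificate of RLT type and degree $d$.*

Proof: Let $\xi_2=\mu^{2d-1}\xi_1$. For $s>1$ put $\nu=\mu s^{2/(2d-1)}$. Choose $s$ so close to 1 that $s^2<\nu$ and $\phi(\nu s^2)\le\min_Xf_1f_2$. Let

$$t_k=(\xi_1/s)\,\nu^k\qquad(k=0,\dots,2d-1).$$

Then $st_0=\xi_1$ and $t_{2d-1}/s=\xi_2$. By Lemma 2.1 (a), the functions

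$$\ell_k=h_{t_k/s,\;st_{k+1}}\qquad(k=0,\dots,2d-2)$$

are nonnegative on $f(X)$. The function $\chi=-h_{\xi_1,\xi_2}$ is nonnegative on $U_0(\xi_1,\xi_2)$. Consider the sum of two products of $d$ factors

$$S=\prod_{k\text{ even}}\ell_k+\chi\prod_{k\text{ odd}}\ell_k .$$

Put $A(t)=\prod_{i=0}^{d-1}(t-t_{2i})$ and $B(t)=\prod_{i=0}^{d-1}(t-t_{2i+1})$. Comparing roots and leading coefficients in each product, we obtain

$$t^dS(t,1/t)=A(st)B(t/s)-A(t/s)B(st). \tag{3.1}$$

We claim that this is negative for every $t>0$. Since the roots of $A$ and $B$ interlace, with a root of $A$ first, the residues of $A/B$ are positive and those of $B/A$ are negative. Hence $A/B$ is strictly decreasing, and $B/A$ strictly increasing, on any interval free of its poles. Because $s^2<\nu$, the interval $[t/s,st]$ contains at most one of the $t_k$. If it contains no root of $B$, then (3.1) equals

$$B(st)B(t/s)\left(\frac AB(st)-\frac AB(t/s)\right)<0.$$

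Otherwise it contains no root of $A$, and (3.1) equals

$$A(st)A(t/s)\left(\frac BA(t/s)-\frac BA(st)\right)<0.$$

This proves the claim.

Let $c>0$ be the minimum of $-S(t,1/t)$ on $[\xi_1,\xi_2]$. Apply Lemma 2.1 (b) to $t^d(-S(t,1/t)-c)$. It gives affine functions $h_1,\dots,h_d$, nonnegative on $U_0(\xi_1,\xi_2)$, such that $-c=S+h_1\cdots h_d$ on the whole curve $(t,1/t)$. Divide by $c$ and apply Lemma 2.1 (c). □

**Lemma 3.2** *If $\kappa$ is odd and $\xi_2/\xi_1\le\mu^\kappa$, then $(G,[\xi_1,\xi_2])$ has a certificate of Lasserre type and degree $\kappa$.*

Proof: Let $t_k=\mu^k\xi_1$ for $k=0,\dots,\kappa$, with $t_\kappa=\xi_2$, and let $V(t)=\prod_k(t-t_k)$. Define

$$\begin{array}{lll}L_k=(t-t_k)(t-t_{k+1}),& c_k=t_{k+1}-t_k&(0\le k<\kappa),\\ L_\kappa=(t-t_0)(t-t_\kappa),& c_\kappa=t_\kappa-t_0.\end{array}$$

Partial fractions telescope to give $\sum_{k<\kappa}c_k/L_k=c_\kappa/L_\kappa$.

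Let $h_k$ be the affine function with $h_k(t,1/t)=L_k/t$, and let

$$p_k=\frac{\sqrt{c_k}\;V}{L_k\,t^{(\kappa-1)/2}}.$$

Each $p_k$ is a Laurent polynomial of degree $(\kappa-1)/2$. Multiplying the telescoped identity by $V^2/t^\kappa$ gives $\sum_{k<\kappa}p_k^2h_k=p_\kappa^2h_\kappa$ on the curve.

For $k<\kappa$ the function $h_k=h_{t_k,\mu t_k}$ is positive on $f(X)$, by the formula in the proof of Lemma 2.1 (a). So there is $\eta>0$ such that all these $h_k-\eta$ are nonnegative on $f(X)$. Also $-h_\kappa\ge0$ on $U_0(\xi_1,\xi_2)$. On the curve we have

$$\sum_{k<\kappa}p_k^2(h_k-\eta)+p_\kappa^2(-h_\kappa)=-\eta\sum_{k<\kappa}p_k^2. \tag{3.2}$$

For $k<\kappa$, the value $p_k(t_j)$ is nonzero exactly when $j\in\{k,k+1\}$. Hence $p_0,\dots,p_{\kappa-1}$ are linearly independent, and they span the Laurent polynomials of degree $(\kappa-1)/2$. Write $1=\sum_{k<\kappa}y_kp_k$. Lagrange's identity gives

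$$\|y\|^2\sum_{k<\kappa}p_k^2-1=\sum_{i<j<\kappa}(y_ip_j-y_jp_i)^2 .$$

Multiply (3.2) by $\|y\|^2/\eta$ and add this sum of squares. The result is $-1$, and Lemma 2.1 (c) applies. □

## 4 Intervals without a Certificate

We now fix $\lambda>1$. A quadratic will be called *$\lambda$-short* if it is a positive multiple of $(t-r)(t-\lambda r)$ for some $r>0$.

We construct positive measures on points $t_k=t_0\lambda^k$, $t_0>0$, which give a nonnegative integral to every term of a certificate, although single values of a term may be negative. In each lemma $V$ denotes the monic polynomial whose roots are the points used.

**Lemma 4.1** *For the $2d$ points $t_0,\dots,t_{2d-1}$ let*

$$\Lambda(T)=\sum_{k=0}^{2d-1}\frac{T(t_k)}{t_k\,|V'(t_k)|}.$$

*If $T$ is a product of $d$ quadratics, each of which is $\lambda$-short or nonnegative at all these points, then $\Lambda(T)\ge0$.*

Proof: Suppose first that all factors are $\lambda$-short. Up to a positive constant, $T(t)=\lambda^dQ(t)Q(t/\lambda)$ with $Q$ monic of degree $d$. Put $a_i=t_{2i}$ and $A(t)=\prod_{i=0}^{d-1}(t-a_i)$. Then $V(t)=\lambda^dA(t)A(t/\lambda)$, and so

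$$\frac{T(t)}{V(t)}=F(t)F(t/\lambda),\qquad\text{where}\quad F(t)=\frac{Q(t)}{A(t)}=F(0)+\sum_{j=0}^{d-1}\frac{y_j\,t}{t-a_j}$$

for suitable real $y_j$.

The number $T(t_k)/(t_kV'(t_k))$ is the residue of $F(t)F(t/\lambda)/t$ at $t_k$. This residue is $y_iF(a_i/\lambda)$ at $t_{2i}$ and $y_iF(\lambda a_i)$ at $t_{2i+1}$. Moreover $V'(t_k)$ is negative for even $k$ and positive for odd $k$. Therefore

$$\Lambda(T)=\sum_iy_i\bigl(F(\lambda a_i)-F(a_i/\lambda)\bigr)=\sum_{i,j}m_{i-j}\,y_iy_j,$$

where

$$m_l=K(2l+1)-K(2l-1),\qquad K(z)=\frac{\lambda^z}{\lambda^z-1}-\frac12 .$$

The function $K$ is odd, and it is positive and decreasing for $z>0$. Hence $m_0=2K(1)$ and $m_{-l}=m_l<0$ for $l\ge1$. By telescoping, $\sum_{l\ge1}|m_l|\le K(1)$. The matrix $(m_{i-j})$ is thus symmetric and diagonally dominant with a positive diagonal, and $\Lambda(T)\ge0$.

For the general case we use induction on $d$. The case $d=1$ is now clear. For $d\ge2$ the points $(t_k,t_k^2)$ are the vertices of a convex polygon. A quadratic that is nonnegative at all $t_k$ is an affine function nonnegative on this polygon, hence a nonnegative combination of the edge inequalities. These are the $\lambda$-short quadratics $(t-t_k)(t-t_{k+1})$ and

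$$W(t)=(t-t_0)(t_{2d-1}-t).$$

After expanding, we may therefore assume that each factor of $T$ is $\lambda$-short or equal to $W$.

If $W$ does not occur, we are done. If $T=W\tilde T$, then $\Lambda(T)=\tilde\Lambda(\tilde T)$, where $\tilde\Lambda$ is the functional of the lemma for the $2d-2$ points $t_1,\dots,t_{2d-2}$. The induction hypothesis applies to $\tilde T$. □

**Lemma 4.2** *For the $\kappa+1$ points $t_0,\dots,t_\kappa$ let*

$$\Lambda^*(T)=\sum_{k=0}^{\kappa}\frac{T(t_k)}{t_k\,V'(t_k)^2}.$$

*If $\deg P\le\kappa-1$ and $Q$ is $\lambda$-short, then $\Lambda^*(P^2Q)\ge0$.*

Proof: Let $Q=(t-r)(t-\lambda r)$, $z_k=P(t_k)/V'(t_k)$ and $m_k=Q(t_k)/t_k$. We must show that $\sum_km_kz_k^2\ge0$. The $\kappa$-th divided difference of $P$ vanishes, so $\sum_kz_k=0$.

We may assume that some $m_j$ is negative, that is, $r<t_j<\lambda r$. Then $m_k>0$ for all $k\ne j$. With $t_{-1}=t_0/\lambda$ we have $t_{-1}<r<t_\kappa$, and hence

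$$(\lambda-1)\sum_{k=0}^\kappa\frac1{m_k}=\sum_{k=0}^\kappa\left(\frac1{t_{k-1}-r}-\frac1{t_k-r}\right)=\frac1{t_{-1}-r}-\frac1{t_\kappa-r}<0 .$$

Thus $\sum_{k\ne j}1/m_k<1/|m_j|$. The Cauchy–Schwarz inequality now gives

$$|m_j|z_j^2=|m_j|\Bigl(\sum_{k\ne j}z_k\Bigr)^2\le\sum_{k\ne j}m_kz_k^2 .\qquad\square$$

**Lemma 4.3** *Fix a degree $d$ and a type, and let $\kappa$ be given by (1.2). Let $(G',[\xi_1,\xi_2])$ be a node and let $J=[t_0,\lambda^\kappa t_0]\subseteq[\xi_1,\xi_2]$. Suppose there is a curve $x(t)=x^0+tx^1+t^{-1}x^2$ such that*

*(i) $f(x(t))=(t,1/t)$ for all $t>0$, and*

*(ii) for each $g\in G'$, the quadratic $t\,g(x(t))$ is $\lambda$-short or nonnegative on $J$.*

*Then the node has no certificate of this degree and type.*

Proof: Substitute $x(t)$ in (2.1). The term containing $q$ disappears. Condition (ii) holds for all generators, since those not in $G'$ are nonnegative at $x(t)$ for $t\in J$.

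For the RLT and Schmüdgen types, multiply the identity by $t^d$. If $\deg p_j=k$, the $j$-th term becomes

$$\bigl(t^kp_j(x(t))\bigr)^2\cdot t^{\,d-2k-|I_j|}\cdot\prod_{g\in I_j}t\,g(x(t)).$$

The first factor is a nonnegative constant if $k=0$. Otherwise, by Lemma 2.1 (b), it is a product of $2k$ quadratics nonnegative on $J$. The polynomial $t$ is also such a quadratic. By Lemma 4.1, $\Lambda$ is nonnegative on every term. But $\Lambda(-t^d)<0$, a contradiction.

For the Lasserre type, multiply by $t^\kappa$. A term $p_j^2g$ has $\deg p_j\le(\kappa-1)/2$. It therefore becomes $P^2Q$ with $\deg P\le\kappa-1$ and $Q=t\,g(x(t))$. If $Q$ is $\lambda$-short, Lemma 4.2 applies. All other terms are nonnegative on $J$. Since $\Lambda^*(-t^\kappa)<0$, we again have a contradiction. □

## 5 Branch-and-Bound Method

A *tree* has the root $(G,[\xi_{min},\xi_{max}])$ and is grown by two operations on a node $(G',[\xi_1,\xi_2])$:

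- *Interval split:* choose $\xi\in(\xi_1,\xi_2)$ and create the nodes $(G',[\xi_1,\xi])$ and $(G',[\xi,\xi_2])$.
- *Hyperplane split:* choose any affine $g$ and create the nodes $(G'\cup\{g\},[\xi_1,\xi_2])$ and $(G'\cup\{-g\},[\xi_1,\xi_2])$.

The tree is *closed* if every leaf has a certificate of the chosen degree and type.

The method of [18] uses interval splits with $\xi=\sqrt{\xi_1\xi_2}$. Its preliminary tightening of $\xi_{min}$ and $\xi_{max}$ is also covered. Under (2.2), each improvement of a bound discards an arc whose convex hull misses $f(X)$. It is thus an interval split in which one child has a certificate of degree one.

**Theorem 5.1** *Let $\epsilon>0$, $0<\xi_{min}<\xi_{max}$, $d\ge1$ and a type be given. Let $N$ and $\kappa$ be as in (1.1) and (1.2).*

*(a) Every instance, in any dimension, has a closed tree with only interval splits and $\lceil N/\kappa\rceil$ leaves.*

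*(b) There is an instance in $R^2$, with $\min_Xf_1=\xi_{min}$ and $\min_Xf_2=1/\xi_{max}$, for which every closed tree with only interval splits has at least $\lceil N/\kappa\rceil$ leaves.*

*(c) For the instance of (b), every closed tree, with hyperplane splits allowed, has at least $(\lceil N/\kappa\rceil+1)/2$ leaves.*

Proof: For (a), divide the range into $\lceil N/\kappa\rceil$ intervals of equal ratio and apply Lemma 3.1 or Lemma 3.2.

For (b), choose $\lambda>\mu$ so close to $\mu$ that

$$(\lceil N/\kappa\rceil-1)\,\kappa\ln\lambda<\ln(\xi_{max}/\xi_{min}). \tag{5.1}$$

Let $f(x)=x$, and consider the box

$$D=[\xi_{min},\,\phi(\lambda)\xi_{max}]\times[1/\xi_{max},\,\phi(\lambda)/\xi_{min}].$$

Since $\phi(\lambda)>1+\epsilon$, Lemma 2.1 (a) shows that the open sets $\{h_{a,\lambda a}<0\}$, $a>0$, cover the compact set $D\cap Y(\epsilon)$. Take a finite subcover. Let $G$ consist of the corresponding functions $h_{a,\lambda a}$ and the four inequalities of $D$.

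Then (2.2) holds. The polygon $X$ contains $(\xi_{min},\phi(\lambda)/\xi_{min})$ and $(\phi(\lambda)\xi_{max},1/\xi_{max})$, so the two minima are as stated.

The curve $x(t)=(t,1/t)$ lies in $D$ for $t\in[\xi_{min},\xi_{max}]$, and each $t\,h_{a,\lambda a}(x(t))$ is $\lambda$-short. By Lemma 4.3, the interval of each leaf has ratio less than $\lambda^\kappa$. Now (5.1) gives (b).

For (c), suppose there are $T$ leaves, and hence $T-1$ splits. A line meets the curve in at most two points. The splits therefore divide $[\xi_{min},\xi_{max}]$ into at most $2T-1$ intervals. Each of them lies in the interval of some leaf whose branching inequalities hold along the whole corresponding arc. By Lemma 4.3 each has ratio less than $\lambda^\kappa$, so $2T-1\ge\lceil N/\kappa\rceil$. □

**Corollary 5.2** *Over all instances with given $\epsilon$, $\xi_{min}$ and $\xi_{max}$, the following statements hold.*

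*(a) If each node without a certificate is split at $\sqrt{\xi_1\xi_2}$, the worst case is the complete binary tree of depth $\max\{0,\lceil\log_2(N/\kappa)\rceil\}$.*

*(b) The least degree for which branching is never necessary is $\lceil(N+1)/2\rceil$ for the RLT and Schmüdgen types. For the Lasserre type it is the least odd integer not less than $N$.*

Proof: An interval at depth $i$ has ratio $\mu^{N/2^i}$. If $N/2^i\le\kappa$, it has a certificate by Section 3. For the polygon above, with $\lambda$ close enough to $\mu$, no interval of smaller depth has one. This proves (a). Assertion (b) is the condition $\kappa\ge N$ solved for $d$. □

The lower bounds also apply to feasible problems. Given a hard instance, introduce a variable $0\le y\le1$, replace each $g\in G$ by $g(x)-y\,g(0)$, and replace $f$ by

$$f(x)-y\,f(0)+y\,(\xi_{min},1/\xi_{min}).$$

Minimize $y$. The point $(x,y)=(0,1)$ is feasible, and the least $\epsilon$-feasible value of $y$ is positive. A tree proving a positive lower bound has to be closed for the cutoff $y\le0$. Substituting $y=0$ turns it into a closed tree for the original instance.

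## 6 Instances with Few Constraints

The polygon of Section 5 has many edges. We shall now show that this is not the source of the difficulty. The size of an instance is measured here by its numbers of variables and inequalities, and coefficients are real.

The construction reflects a short arc repeatedly. It is a hyperbolic version of the reflections of Ben-Tal and Nemirovski [3] and of Kaibel and Pashkovich [10], and is related to the polytopes with large shadows of Amenta and Ziegler [1].

For $\gamma>1$ and an integer $M\ge2$ let $w_j=(\gamma^j,\gamma^{-j})$, and define

$$C(\gamma)=\mathrm{cone}\{w_0,w_1\}\subseteq R^2,\qquad E(\gamma)=\mathrm{cone}\{\,(w_{j\bmod2},\,w_j)\mid j=0,\dots,M\,\}\subseteq R^4 .$$

Let $k\ge0$ satisfy $\gamma^{M^k}\le\xi_{max}/\xi_{min}$. Let $B\subseteq C(\gamma)$ be a polytope on which $u_1u_2>1+\epsilon$. With $\gamma_i=\gamma^{M^{i-1}}$, define

$$\begin{aligned}X&=\{\,(v^0,\dots,v^k)\mid v^0\in B,\ (v^{i-1},v^i)\in E(\gamma_i)\text{ for }i=1,\dots,k\,\},\\ f&=(\xi_{min}v^k_1,\;v^k_2/\xi_{min}).\end{aligned}\tag{6.1}$$

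**Lemma 6.1** *The following statements hold.*

*(a) The data (6.1) form an instance, with at most $3Mk$ inequalities besides those of $B$.*

*(b) For each $\beta=0,\dots,M^k-1$ there is a linear map $\psi_\beta:R^2\to R^{2k+2}$ such that, for $u\in C(\gamma)$, the point $\psi_\beta(u)$ has $v^0=u$ and satisfies the $k$ cone constraints. Moreover, $f(\psi_\beta(u))$ is identically one of*

$$(cu_1,\,u_2/c)\ \text{ with }c=\xi_{min}\gamma^\beta,\qquad (cu_2,\,u_1/c)\ \text{ with }c=\xi_{min}\gamma^{\beta+1}.$$

Proof: The set $E(\gamma)$ is a cone over a polytope of dimension two or three with at most $M+1$ vertices. It is therefore described by at most $\max\{M+3,\,2M-2\}\le3M$ inequalities.

Let $(u,v)=\sum_jy_j(w_{j\bmod2},w_j)$ with $y\ge0$. Then $v\in C(\gamma^M)$, and $v$ is bounded when $u$ is. We have

$$v_1v_2=\sum_{i,j}y_iy_j\cosh\bigl((i-j)\ln\gamma\bigr),$$

and $u_1u_2$ is the same sum with $i-j$ replaced by $(i\bmod2)-(j\bmod2)$. Hence $v_1v_2\ge u_1u_2$.

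It follows that $X$ is bounded, that $f_1f_2>1+\epsilon$ on $X$, and that $v^k\in C(\gamma^{M^k})$. The last two facts give $v_1^k\ge1$ and $v_2^k\ge\gamma^{-M^k}$. This proves (a).

For $j=0,\dots,M-1$ define

$$\sigma_j(u)=\begin{cases}(\gamma^ju_1,\;\gamma^{-j}u_2)&j\text{ even},\\ (\gamma^{j+1}u_2,\;\gamma^{-j-1}u_1)&j\text{ odd}.\end{cases}$$

This map sends $w_{j\bmod2}$ to $w_j$ and $w_{(j+1)\bmod2}$ to $w_{j+1}$. Thus $(u,\sigma_j(u))\in E(\gamma)$ for $u\in C(\gamma)$, and $\sigma_j$ carries $U_0(1,\gamma)$ onto $U_0(\gamma^j,\gamma^{j+1})$.

Choose one such map at each level $i$, with $\gamma_i$ in place of $\gamma$, and let $v^i$ be the image of $v^{i-1}$. By induction on $k$, the $M^k$ compositions carry $U_0(1,\gamma)$ onto the $M^k$ arcs $U_0(\gamma^\beta,\gamma^{\beta+1})$. Each is a product-preserving scaling, possibly combined with an exchange of the coordinates. This proves (b). □

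**Theorem 6.2** *Under the assumptions of Theorem 5.1, let $0<\eta<1$. There is an instance with $O(\log(N+2))$ variables and $O(d/\eta^2+\log(N+2))$ inequalities for which every closed tree with only interval splits has at least $(1-\eta)N/\kappa$ leaves.*

Proof: Take $M=2$ and $\lambda=\mu^{1+\eta/2}$. Let $k$ be the largest integer with $2^k\le1+\eta N/(2\kappa)$, and let $\gamma=\mu^{N/2^k}$. Note that $N/2^k\le4\kappa/\eta$.

Define $B$ by $u\in C(\gamma)$, $u_1\le\lambda\gamma$, and $h_{a,\lambda a}(u)\ge0$ for

$$a\sqrt\lambda=(\lambda/\mu)^j,\qquad j=0,\dots,\lceil\ln\gamma/\ln(\lambda/\mu)\rceil .$$

These are $O(\kappa/\eta^2)$ inequalities.

We check that $u_1u_2>1+\epsilon$ on $B$. Put $\theta=\frac12\ln\mu$ and $\theta'=\frac12\ln\lambda$. A point of $B$ has the form $\rho\,(s,1/s)$ with $1\le s\le\gamma$. For one of the chosen $a$ we have $|\ln(s/(a\sqrt\lambda))|\le\theta'-\theta$. The inequality for this $a$ reads $\rho\cosh\ln(s/(a\sqrt\lambda))\ge\cosh\theta'$. Hence

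$$\rho\ge\frac{\cosh\theta'}{\cosh(\theta'-\theta)}>\cosh\theta=\sqrt{1+\epsilon}.$$

So (6.1) is an instance of the stated size.

Call $[\xi_{min}\gamma^\beta,\xi_{min}\gamma^{\beta+1}]$ the $\beta$-th block. According to the two cases of Lemma 6.1 (b), let $x(t)=\psi_\beta(t/c,c/t)$ or $x(t)=\psi_\beta(c/t,t/c)$. Then $f(x(t))=(t,1/t)$. Along this curve each $h_{a,\lambda a}$ gives a $\lambda$-short quadratic, and all other constraints hold for $t$ in the block. By Lemma 4.3, the interval of a leaf meets a block in an interval of ratio less than $\lambda^\kappa$.

If there are $T$ leaves, the split points and the block boundaries divide the range into at most $T+2^k-1$ such intervals. Therefore

$$T\ge\frac N{\kappa(1+\eta/2)}-(2^k-1)\ge(1-\eta)\frac N\kappa .\qquad\square$$

To handle hyperplane splits in the enlarged space we use a larger $M$. The proof exploits the fact that a certificate needs only a few inequalities, an idea used for linear certificates by Dadush and Tiwari [5].

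**Theorem 6.3** *Let $M\ge2$ and $k\ge1$ be integers with $2M^k\le N$. There is an instance with $2k$ variables and at most $3Mk$ inequalities such that, for every $d$ and every type, a closed tree with interval and hyperplane splits has at least*

$$M^k\Big/\Bigl(d\tbinom{2k+d}{d}+2\Bigr)^{2k}$$

*leaves.*

Proof: Take $\gamma=\mu^2$ and $\rho=\cosh\ln\mu=1+2\epsilon$. Let $B$ be the single point $\rho\,(\mu,1/\mu)$, and eliminate $v^0$. By Lemma 6.1, $X$ contains points $x_\beta$, $\beta=0,\dots,M^k-1$, with

$$f(x_\beta)=\rho\,(\zeta_\beta,1/\zeta_\beta),\qquad \zeta_\beta=\xi_{min}\mu^{2\beta+1}.$$

Assign each $\beta$ to a leaf whose interval contains $\zeta_\beta$ and whose inequalities hold at $x_\beta$. Consider a leaf $(G',[\xi_1,\xi_2])$ to which some $\beta$ is assigned.

The polynomials of degree at most $d$ form a space of dimension $r=\binom{2k+d}d$. By Carathéodory's theorem for cones, the sum in (2.1) can be reduced to at most $r$ terms. It then involves at most $dr$ members of $G'$. Let $Z$ be the polyhedron defined by these members and by

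$$\xi_1^2f_2\le f_1\le\xi_2^2f_2.$$

It has at most $dr+2$ inequalities, and hence at most $(dr+2)^{2k}$ minimal faces.

On $Z$ we have $f_1,f_2\ge0$. The certificate shows that $f_1f_2\ne1$ on $Z$. Since $Z$ is convex and contains some $x_\beta$, we have $f_1f_2>1$ throughout $Z$.

For each $\beta$ assigned to the leaf, the function $f_1/\zeta_\beta+\zeta_\beta f_2$ attains its minimum over $Z$ on a minimal face. This minimum is at most $2\rho$, the value at $x_\beta$. A minimal face is an affine subspace, so the nonnegative functions $f_1,f_2$ are constant on it, say $f=\rho'(\zeta,1/\zeta)$ with $\rho'>1$. Then

$$\cosh\ln(\zeta/\zeta_\beta)\le\rho/\rho'<\cosh\ln\mu .$$

Consecutive $\zeta_\beta$ have ratio $\mu^2$, so the face determines $\beta$. At most $(dr+2)^{2k}$ indices are therefore assigned to one leaf. □

**Corollary 6.4** *Fix $d$, allow hyperplane splits, and let $N$ be sufficiently large.*

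*(a) For each fixed $k$, some instance with $2k$ variables and $O(N^{1/k})$ inequalities requires $\Omega(N)$ leaves.*

*(b) For each fixed $0<\delta<1$, some instance with $(\ln N)^{O(d/\delta)}$ variables and inequalities requires $N^{1-\delta}$ leaves.*

Proof: For (a) take $M=\lfloor(N/2)^{1/k}\rfloor$. For (b) take $M=\lceil(\ln N)^{4(d+1)/\delta}\rceil$ and $k=\lfloor\log_M(N/2)\rfloor$. For large $N$,

$$d\tbinom{2k+d}d+2\le(\ln N)^{d+1}\le M^{\delta/4}.$$

Theorem 6.3 then gives at least $M^{k(1-\delta/2)}\ge(N/(2M))^{1-\delta/2}\ge N^{1-\delta}$ leaves. □

Hence, for a fixed range and a fixed degree, no choice of splits achieves a bound of the form $\mathrm{poly}(|G|)\,\epsilon^{-c}$ with $c<1/2$. For interval splits Theorem 5.1 gives the exact worst case. When hyperplane splits are allowed it gives the worst case within a factor of two, and we do not know whether that factor can be removed.
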